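\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\sX}{\mathsf{X}}

\begin{document}

\begin{center}
{\Large\textbf{On Sharp Conditions for Unbiased Estimation\\[2pt] in Discretized Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study unbiased estimation of an expectation under a probability measure that is available only
through discretizations, each sampled by a Markov chain. Heng, Jasra, Law and Tarakanov obtained
finite variance by coupling four chains across two levels, under five assumptions on a compact
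space. We show that no coupling across levels is needed, and we determine when finite variance and
finite expected cost can be achieved together. Suppose that level $l$ costs $2^{\omega l}$, that
consecutive targets differ by $2^{-\beta l}$ in an $\mathbb{L}^q$ sense (total variation for $q=1$,
Hellinger distance for $q=2$), that meeting times have tail $n^{-\kappa}$ and that the test function
has tail $t^{-r}$. We construct such an estimator whenever
$\omega<\beta\min\{2,\,q(1-2/r-1/(\kappa-1))\}$, and we prove that otherwise no algorithm succeeds on
the whole class. The exact threshold is also found for every moment of order $p>1$.
\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on $(\sX,\mathcal{X})$ and suppose that
$\pi(\varphi)=\int\varphi\,d\pi$ is wanted. In Bayesian inverse problems \cite{stuart}, as in many
other models, $\pi$ involves the solution of a differential equation. One then works with
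approximations $\pi_l$ of resolution $\Delta_l=2^{-l}$, whose densities are known up to constants,
and samples them by Markov chain Monte Carlo (MCMC). Both the discretization and the finite length of
the run cause bias. An estimator free of both biases, with finite variance and finite expected cost,
can be replicated in parallel and attains mean squared error $\epsilon^2$ at expected cost
$\mathcal{O}(\epsilon^{-2})$.

Heng, Jasra, Law and Tarakanov \cite{hjlt} remove the first bias by randomizing the level
\cite{mcl,rhee} and the second by lagged couplings \cite{glynn,jacob}. To make the estimate of
$\pi_l(\varphi)-\pi_{l-1}(\varphi)$ small, they couple the pair of chains on level $l$ with the pair
on level $l-1$. Their main result \cite[Theorem 2.1]{hjlt} gives unbiasedness and finite variance for
compact $\sX$ and bounded Lipschitz $\varphi$, under five assumptions (A1)--(A5). The last of these
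requires the four chains to stay close to each other, and it is not verified there for the proposed
kernels. We improve this theorem in three ways.
\begin{enumerate}
\item With a new estimator of the increments, in which the two levels are simulated independently,
the conclusion follows from (A2) and the first half of (A4) alone. The space need not be compact and
$\varphi$ need not be continuous. Polynomial meeting times, unbounded $\varphi$ and discretized
$\varphi$ are also allowed.
\item For each $p>1$ we give an explicit $\omega_p^\star$ such that the estimator has a finite $p$th
moment and finite expected cost when level $l$ costs $\Delta_l^{-\omega}$ with
$\omega<\omega_p^\star$ (Theorem \ref{theo:upper}).
\item If $\omega\geq\omega_p^\star$, no algorithm has these properties on all problems satisfying our
assumptions (Theorem \ref{theo:lower}). This includes the critical case.
\end{enumerate}

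Among related methods, those of \cite{ub_bip,ruz} have infinite expected cost. Agapiou, Roberts and
Vollmer \cite{arv} obtain finite variance and cost for particular samplers, through couplings across
levels, and \cite{hhj} develops four-chain couplings for diffusions. Wang and Wang \cite{wang} debias
functions of MCMC expectations, such as ratios, for a fixed target. For a fixed target and polynomial
meeting times, the closest results are those of Middleton et al.\ \cite{middleton} and Douc et al.\
\cite{douc}; we improve the tail condition of \cite{middleton} along the way. Kahal\'e \cite{kahale}
characterizes square-integrability for two classes of randomized estimators, whereas our lower bound
concerns all algorithms.

Two ingredients of the construction come from other settings. Hoang, Schwab and Stuart \cite{hss}
express differences between levels through likelihood ratios, for a biased multilevel MCMC method,
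and \cite{hqs} gives a version with bounded weights. Our weight is the one used to average over
exchanges of replicas in parallel tempering \cite{dupuis}. What we add is its combination with a
layered, replicated bias correction, and the matching upper and lower bounds.

Section \ref{sec:frame} describes the estimator and states the results. Section \ref{sec:kernels}
checks the assumptions for concrete kernels, including those of \cite{hjlt}. The main proofs are in
Appendix \ref{sec:proofs}. The paper is theoretical and reports no experiments.

\section{General Framework}\label{sec:frame}

\subsection{Notations}

The diagonal of $\sX\times\sX$ is assumed measurable. For $l\in\mathbb{Z}^+=\{0,1,\dots\}$ we have
$\pi_l(dx)=\gamma_l(x)\mu(dx)/Z_l$, where $\mu$ is $\sigma$-finite, $\gamma_l$ can be evaluated and
$Z_l\in(0,\infty)$ is unknown. Throughout, $\pi_l(A)\to\pi(A)$ for each $A\in\mathcal{X}$. On level $l$
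the test function may be replaced by an approximation $\varphi_l$. For $l\geq1$ put
\[
\Pi_l=\pi_l\otimes\pi_{l-1},\qquad \bar\pi_l=\tfrac12(\pi_l+\pi_{l-1}),\qquad
\delta_l=\frac{d(\pi_l-\pi_{l-1})}{d(\pi_l+\pi_{l-1})}\in[-1,1].
\]
We write $\|f\|_{u,\Pi}=\Pi(|f|^u)^{1/u}$ and $[z]_M=(-M)\vee(z\wedge M)$, and set $1/\infty=0$. The
letters $c$ and $C$ denote positive finite constants that may change from line to line and do not
depend on levels, layers or time indices.

\subsection{Motivating Example}\label{sec:example}

In the example of \cite[Section 2.2]{hjlt}, a parameter $x\in[-1,1]^d$ with uniform prior $\mu$
determines the coefficient of an elliptic equation on a domain in $\mathbb{R}^D$. The data $y$ are
noisy values of a vector $G(x)$ of linear functionals of the solution, and
\[
\gamma_l=e^{-\Psi_l},\qquad \Psi_l(x)=\tfrac{\theta}{2}\|y-G_l(x)\|_2^2,
\]
where $G_l$ is a piecewise linear finite element approximation. We take as given that $G$ is bounded
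and $\sup_x\|G_l(x)-G(x)\|_2\leq C\Delta_l^2$. This is \cite[Proposition 2.1]{hjlt} for $D=1$, and is
standard under $H^2$ regularity in higher dimensions \cite{brenner}. A solver of optimal complexity
evaluates $G_l$ at cost $\mathcal{O}(\Delta_l^{-D})$, up to logarithms. Test functions of interest
include indicators and $\partial_\theta\log\gamma$, which must itself be discretized as
$\varphi_l=-\Psi_l/\theta$.

\subsection{Unbiased Estimation}

\subsubsection{Overall Strategy}

Set $\pi_{-1}(\varphi_{-1})=0$. We construct independent variables $\xi_l$ with
$\bbE[\xi_l]=\pi_l(\varphi_l)-\pi_{l-1}(\varphi_{l-1})$. With $L\sim\bbP_L$ independent of them, the
single term and independent sum estimators of \cite{rhee} are
\begin{equation}\label{eq:est}
\widehat{\pi(\varphi)}_S=\frac{\xi_L}{\bbP_L(L)},\qquad
\widehat{\pi(\varphi)}_I=\sum_{l=0}^L\frac{\xi_l}{\overline{\bbP}_L(l)},\qquad
\overline{\bbP}_L(l)=\sum_{i\geq l}\bbP_L(i).
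\end{equation}
The plan is to write each increment as the integral of a small function $f_l$ against $\Pi_l$, and to
estimate that integral with an error proportional to the size of $f_l$.

\subsubsection{Unbiased Markov chain Monte Carlo}

Call a process $(X_n,W_n)_{n\geq0}$, together with a stopping time $\tau\geq1$, a \emph{lagged pair for}
a probability measure $\Pi$ if
\begin{itemize}
\item $W_{n+1}$ has the same law as $X_n$ for every $n$;
\item $X_n=W_n$ for all $n\geq\tau$;
\item $\bbP(X_n\in A)\to\Pi(A)$ for every measurable $A$.
\end{itemize}
As in \cite{hjlt}, we suppose that a lagged pair $(X_{n,l},W_{n,l})_{n\geq0}$ for $\pi_l$ can be
simulated step by step. Its components are chains with an ergodic $\pi_l$-invariant kernel $K_l$,
started from $\nu_lK_l$ and $\nu_l$, and $\tau_l=\inf\{n\geq1:X_{n,l}=W_{n,l}\}$. The pair itself need
not be Markov.

Take a lagged pair for $\Pi$, a bounded function $g$ and an integer $k\geq1$. From independent copies
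of the pair, numbered $0,\dots,k$, form
\begin{equation}\label{eq:zeta}
\zeta(g,k)=g(X_k^0)+\frac1k\sum_{i=1}^k\sum_{n=k+1}^{\tau^i-1}\{g(X_n^i)-g(W_n^i)\}.
\end{equation}
This is the estimator of \cite{glynn,jacob} with its bias correction averaged over $k$ replicates.
Copy $0$ is run to time $k$ and the others are stopped when they meet, so the expected work is still
$\mathcal{O}(k)$.

A general function $f$ is cut into bounded layers. Given a scale $\varepsilon>0$, let
\[
g_0=[f]_\varepsilon,\qquad g_j=[f]_{2^j\varepsilon}-[f]_{2^{j-1}\varepsilon}\quad(j\geq1).
\]
Given $\alpha,\lambda>0$, draw $J$ independently from $\bbP_J(j)\propto2^{-\lambda j}$ on
$\mathbb{Z}^+$ and set
\begin{equation}\label{eq:xi}
\xi(f,\varepsilon)=\frac{\zeta(g_J,k_J)}{\bbP_J(J)},\qquad k_j=\lceil2^{\alpha j}\rceil.
\end{equation}
Thus the large, rare values of $f$ receive the long burn-in periods.

\subsubsection{Unbiased Estimation of Increments}

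For $l\geq1$ define, with $0/0=0$,
\begin{align}
s_l(x,x')&=\frac{\gamma_l(x)\gamma_{l-1}(x')-\gamma_l(x')\gamma_{l-1}(x)}
{\gamma_l(x)\gamma_{l-1}(x')+\gamma_l(x')\gamma_{l-1}(x)},\qquad
h_l(x,x')=\varphi_l(x)-\varphi_{l-1}(x'),\nonumber\\
f_l(x,x')&=\frac{1+s_l(x,x')}{2}\,h_l(x,x')+\frac{1-s_l(x,x')}{2}\,h_l(x',x).\label{eq:f}
\end{align}
Under $\Pi_l$, the function $f_l$ is the conditional expectation of $h_l$ given the unordered pair
$\{x,x'\}$. It does not involve the normalizing constants. If $\varphi_l=\varphi$ for all $l$, it
reduces to $s_l(x,x')\{\varphi(x)-\varphi(x')\}$.

Run the pairs on levels $l$ and $l-1$ \emph{independently}, and put
\begin{equation}\label{eq:prod}
X_n=(X_{n,l},X_{n,l-1}),\qquad W_n=(W_{n,l},W_{n,l-1}),\qquad\tau=\tau_l\vee\tau_{l-1}.
\end{equation}
Given $b>0$, we take $\xi_l=\xi(f_l,\Delta_l^b)$, computed from \eqref{eq:prod}. On level $0$ we take
$\xi_0=\xi(\varphi_0,1)$, computed from the pair for $\pi_0$.

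\subsubsection{Summary of Proposed Methodology}

The single term estimator has four parameters $(b,\alpha,\lambda,\eta)$.
\begin{enumerate}
\item Draw independent $L$ and $J$ with $\bbP_L(l)\propto\Delta_l^\eta$ and
$\bbP_J(j)\propto2^{-\lambda j}$.
\item Let $g$ be layer $J$ of $f_L$ at scale $\Delta_L^b$, where $f_0=\varphi_0$.
\item Compute $\zeta(g,k_J)$ from copies of \eqref{eq:prod}, or of the pair for $\pi_0$ if $L=0$.
\item Return $\zeta(g,k_J)/\{\bbP_L(L)\bbP_J(J)\}$.
\end{enumerate}

\subsection{Theoretical Results}

\subsubsection{Assumptions and Results}

Fix $\kappa,r\in(1,\infty]$, $q\in[1,\infty)$, $\beta>0$ and $\omega\geq0$.
\begin{itemize}
\item[\textbf{(B1)}] $\bbP(\tau_l>n)\leq Cn^{-\kappa}$ for all $l\geq0$ and $n\geq1$. For
$\kappa=\infty$ the bound is $C\rho^n$ with $\rho<1$.
\item[\textbf{(B2)}] $\|\delta_l\|_{q,\bar\pi_l}\leq C\Delta_l^\beta$ for all $l\geq1$.
\item[\textbf{(B3)}] There is a function $V\geq1$ with $|\varphi|\leq V$,
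$|\varphi_l-\varphi|\leq C\Delta_l^\beta V$ and $\pi_l(V>t)\leq Ct^{-r}$ for all $l\geq0$ and
$t\geq1$. For $r=\infty$ the last condition is replaced by boundedness of $V$.
\item[\textbf{(B4)}] Given the past, the expected cost of one step of the pair on level $l$
(initialization counts as a step), or of one evaluation of $\gamma_l$ or $\varphi_l$, is at most
$C\Delta_l^{-\omega}$.
\end{itemize}
For $p>1$ define
\begin{equation}\label{eq:threshold}
\chi_p=1-\frac pr-\frac{p-1}{\kappa-1},\qquad
\omega_p^\star=\frac{\beta}{p-1}\min\{p,\,q\chi_p\}.
\end{equation}

\begin{theorem}\label{theo:upper}
Assume (B1)--(B3), and let $p>1$ satisfy $\chi_p>0$.
\begin{enumerate}
\item For each $b\in(0,\beta]$ with $pb<\beta q\chi_p$ there are $\alpha,\lambda$ such that, for all
$l\geq0$,
\[
\bbE[\xi_l]=\pi_l(\varphi_l)-\pi_{l-1}(\varphi_{l-1}),\qquad\bbE[|\xi_l|^p]\leq C\Delta_l^{pb},
\]
and the expected number of steps used by $\xi_l$ is at most $C$.
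\item For these parameters and $0<\eta<pb/(p-1)$, both estimators in \eqref{eq:est} are unbiased for
$\pi(\varphi)$ and have a finite $p$th moment.
\item If also (B4) holds with $\omega<\omega_p^\star$, then $b$ and $\eta$ can be chosen so that both
estimators have finite expected cost as well.
\end{enumerate}
\end{theorem}

To state the converse we need a model of computation. An algorithm is given a family of problems,
indexed by $\sigma$, but is not told $\sigma$. In the families we use, $\nu_l$ is a known point mass,
$K_l^\sigma(x,\cdot)$ is the law of $F_l^\sigma(x,U)$ for a noise variable $U$, and the two chains of
a pair share their noise. A \emph{call at level $l$} submits up to four pairs $(s,x)$ with $s\leq l$
and costs $\Delta_l^{-\omega}$. It returns $\gamma_s^\sigma(x)$ and $F_s^\sigma(x,U)$ for each of
them, where $U$ is fresh, hidden and common to the four.

An algorithm can therefore evaluate densities anywhere, run chains coupled within and across levels,
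and build Metropolis--Hastings kernels of its own. It may choose its calls adaptively using further
randomness, and all other computation is free. It must stop almost surely.

\begin{theorem}\label{theo:lower}
Let $p>1$ and $\omega\geq\omega_p^\star$. There are a countable space $\sX$, a function $\varphi$ and
a family of problems satisfying (B1)--(B4), with $\varphi_l=\varphi$ and constants independent of
$\sigma$, with the following property. Every algorithm that is unbiased for $\pi^\sigma(\varphi)$ for
all $\sigma$ has, for some $\sigma$, an infinite $p$th moment or an infinite expected cost.
\end{theorem}

\subsubsection{Discussion of Assumptions}

The assumptions of \cite[Theorem 2.1]{hjlt} are compactness of $\sX$ together with
\begin{itemize}
\item[(A1)] uniform ergodicity of $K_l$, uniformly in $l$;
\item[(A2)] geometric tails of $\tau_l$, uniformly in $l$;
\item[(A3)] a Lipschitz property of $K_l$;
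\item[(A4)] total variation bounds of order $\Delta_l^{\beta_1}$ on (1) $\pi_l-\pi$ and
(2) $K_l-K_{l-1}$;
\item[(A5)] a bound on the probability that the four chains start, or move, more than
$C\Delta_l^{\beta_2}$ apart.
\end{itemize}
Now (A2) is (B1) with $\kappa=\infty$. Since
$\|\delta_l\|_{1,\bar\pi_l}=\|\pi_l-\pi_{l-1}\|_{\mathrm{tv}}$, (A4).1 gives (B2) with $q=1$ and
$\beta=\beta_1$. Moreover $\frac12H_l^2\leq\|\delta_l\|_{2,\bar\pi_l}^2\leq H_l^2$, where
$H_l^2=\int(\sqrt{d\pi_l}-\sqrt{d\pi_{l-1}})^2$. So the case $q=2$ is convergence in Hellinger
distance, the form in which approximation results for posteriors are usually proved \cite{stuart}.
Theorem \ref{theo:upper} with $p=2$ and $r=\infty$ gives the following.

\begin{cor}\label{cor:main}
Assume only (A2) and (A4).1, on any space $\sX$. For every bounded measurable $\varphi$, the
estimators \eqref{eq:est} can be tuned to be unbiased with finite variance. Under (B4) their expected
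cost can be made finite too if $\omega<\beta_1$, or if $H_l\leq C\Delta_l^\beta$ and $\omega<2\beta$.
\end{cor}

Our estimator needs to evaluate $\gamma_l$, as do all the kernels in \cite{hjlt}. It also differs from
theirs, so we record what theirs can achieve. Their increment is
$\widetilde\xi_l=\mathsf{H}_l-\mathsf{H}_{l-1}$, computed from pairs that are coupled across levels,
where for integers $m\geq k\geq0$
\[
\mathsf{H}_s=\frac1{m-k+1}\sum_{n=k}^m\varphi(X_{n,s})
+\sum_{n=k+1}^{\tau_s-1}\Big(1\wedge\frac{n-k}{m-k+1}\Big)\{\varphi(X_{n,s})-\varphi(W_{n,s})\}.
\]

\begin{prop}\label{prop:old}
\begin{enumerate}
\item Let $\varphi$ be bounded and Lipschitz and fix $m=k$. Under (A2) and (A5) alone,
$\widetilde\xi_l$ is unbiased for $\pi_l(\varphi)-\pi_{l-1}(\varphi)$ and
$\bbE[\widetilde\xi_l^2]\leq C\Delta_l^{2\beta_2}$.
\item Let $\varphi=\bbI_A$ with $|\pi_l(A)-\pi_{l-1}(A)|\geq c\Delta_l^\beta$, and let each step on
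level $l$ cost at least $c\Delta_l^{-\omega}$ with $\omega\geq\beta$. For any couplings that make
$\widetilde\xi_l$ unbiased, any $k_l\leq m_l$ and any positive $\bbP_L$, the estimator
$\widetilde\xi_L/\bbP_L(L)$ has infinite variance or infinite expected cost.
\end{enumerate}
\end{prop}

By part 1, (A1), (A3) and (A4) are not needed for the variance bound even with the original
estimator. When (A5) holds, that bound can be better than ours, for instance if the targets are close
in a transport sense only. By part 2, no choice of coupling lets the original estimator pass
$\omega<\beta$ for such indicators, while ours reaches $\omega<2\beta$ whenever (A2) holds and the
Hellinger rate is $\beta$. The two-point problem in Appendix \ref{sec:lower} with $\sigma_j\equiv1$ is
an example that also satisfies (A1)--(A4).

\subsubsection{Implication of results and choice of $\bbP_L$}

Given $b$ as in Theorem \ref{theo:upper}, choose finite $r'\in(1,r)$ and $\kappa'\in(1,\kappa]$, and
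define $u$, so that
\begin{equation}\label{eq:u}
\frac1u=\frac{b}{\beta q}+\frac1{r'},\qquad\frac pu+\frac{p-1}{\kappa'-1}<1.
\end{equation}
This is possible because $pb/(\beta q)<\chi_p$. The parameters in the theorem are then
\begin{equation}\label{eq:tuning}
\alpha=\frac{u}{\kappa'-1},\qquad\alpha<\lambda<\frac{u-p}{p-1},\qquad\omega<\eta<\frac{pb}{p-1}.
\end{equation}
The interval for $\lambda$ is nonempty by \eqref{eq:u}. The tuning uses the exponents in (B1)--(B4)
but none of the constants.

If $\chi_2>0$ and (B2) holds for some $q\geq2/\chi_2$, then $\omega_2^\star=2\beta$, so polynomial
meeting times and unbounded test functions do not lower the threshold. Also $\omega_p^\star\to\infty$
as $p\downarrow1$. Hence an unbiased estimator with finite expected cost exists for every $\omega$,
and \eqref{eq:threshold} says which moments it can have.

The layered estimator is also useful without discretization. By Proposition \ref{prop:single} below,
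a lagged pair for $\pi$ with $\bbP(\tau>n)\leq Cn^{-\kappa}$ gives an unbiased estimator of
$\pi(\varphi)$ with finite variance and finite expected cost if
\begin{equation}\label{eq:clt}
\varphi\in\mathbb{L}^r(\pi),\qquad 2<r<\infty,\qquad\kappa>2(r-1)/(r-2).
\end{equation}
Theorem 1 of \cite{middleton} requires $\kappa>2r/(r-2)$ and bounded $r$th moments along the chain.
For $r=3$ the requirement drops from $\kappa>6$ to $\kappa>4$. The pair gives a total variation rate
$n^{1-\kappa}$, and \eqref{eq:clt} is Ibragimov's central limit condition \cite{ibragimov} for that
mixing rate. For the usual unbiased estimator, a gap between the known conditions for finite variance
and for a central limit theorem is noted in \cite[Remark 12]{douc}.

\section{Specific Kernels}\label{sec:kernels}

Let $\mu$ be a probability measure. Let $\gamma_l=e^{-\Psi_l}$ and $d\pi/d\mu\propto e^{-\Psi}$, where
$\Psi_l,\Psi:\sX\to[0,\infty)$ and
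\begin{equation}\label{eq:pot}
\|\Psi_l-\Psi\|_{q,\mu}\leq C\Delta_l^\beta.
\end{equation}
We consider two coupled kernels, each of which involves one level only.
\begin{itemize}
\item[(a)] With a fixed positive probability, both chains make a Metropolis--Hastings step with the
same proposal from $\mu$ and the same uniform variable. Otherwise they move by any faithful coupling
of any $\pi_l$-invariant kernel.
\item[(b)] Here $\sX=[-1,1]^d$, $\mu$ is uniform and $\sup_l\|\Psi_l\|_\infty<\infty$. The chains use
a Gaussian random walk or pre-conditioned Crank--Nicolson proposal that does not depend on $l$, a
maximal coupling of the two proposals, and a common uniform variable. This covers the maximal and
reflection maximal couplings used within a level in \cite{hjlt}.
\end{itemize}

\begin{prop}\label{prop:kernels}
Under \eqref{eq:pot}, $\pi_l\to\pi$ in total variation, $\pi_l\leq C\mu$, and (B2) holds. For either
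kernel and any $\nu_l$, the two chains form a lagged pair for $\pi_l$ and (B1) holds with
$\kappa=\infty$.
\end{prop}

\begin{proof}
We have $\mu(|e^{-\Psi_l}-e^{-\Psi}|)\leq C\Delta_l^\beta$ and $\mu(e^{-\Psi})>0$. This gives
convergence in total variation, $\inf_lZ_l>0$, $\pi_l\leq C\mu$ and
$|\log(Z_l/Z_{l-1})|\leq C\Delta_l^\beta$. Since $\delta_l=\tanh\{\frac12\log(d\pi_l/d\pi_{l-1})\}$,
we get $|\delta_l|\leq\frac12|\Psi_l-\Psi_{l-1}|+C\Delta_l^\beta$, and (B2) follows.

For the rest it suffices that the chains meet in one step with probability at least $c$, from any two
states and on any level. This gives both uniform ergodicity and geometric tails. In (a), a proposal
$x'$ from $\mu$ is accepted by both chains if the uniform variable is below $e^{-\Psi_l(x')}$, which
has probability $Z_l\geq c$. In (b), the proposal density is bounded above and away from zero on
$\sX\times\sX$. So the two proposals coincide and lie in $\sX$ with probability at least $c$, and both
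acceptance probabilities are then at least $c$.
\end{proof}

In the example of Section \ref{sec:example}, \eqref{eq:pot} holds with $\beta=2$ for every $q$, and
(B3) holds with $r=\infty$ for bounded $\varphi$ and for the discretized score. Hence
$\omega_2^\star=4$. With kernel (b) and a solver of optimal complexity, our estimator is unbiased with
finite variance and finite expected cost for $D=1,2,3$. For indicators whose increments are of exact
order $\Delta_l^2$, Proposition \ref{prop:old} rules this out for the original single term estimator
once $D\geq2$.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{The Upper Bound}

We prove Theorem \ref{theo:upper} first, and then the results on which it rests.

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Take the parameters in \eqref{eq:u} and the first two conditions of \eqref{eq:tuning}. Then $u>p$,
$\kappa'>p$ and $u<r'$. By (B3),
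\begin{equation}\label{eq:V}
\sup_l\pi_l(V^{r'})<\infty.
\end{equation}

For $n\geq1$ we have
$\|\nu_lK_l^{n+1}-\nu_lK_l^n\|_{\mathrm{tv}}\leq\bbP(\tau_l>n)$, which is summable. So $\nu_lK_l^n$
converges in total variation, and its limit is $\pi_l$. By independence, \eqref{eq:prod} is a lagged
pair for $\Pi_l$. It satisfies $\bbP(\tau>n)\leq Cn^{-\kappa'}$ uniformly in $l$. Lemma
\ref{lem:swap} shows that $\Pi_l(f_l)$ is the required increment and that
$\|f_l\|_{u,\Pi_l}\leq C\Delta_l^b$. Also $\|\varphi_0\|_{u,\pi_0}<\infty$ by \eqref{eq:V}. Part 1
now follows from Proposition \ref{prop:single}.

For part 2, setwise convergence gives $\pi_l([\varphi]_M)\to\pi([\varphi]_M)$ for each $M$. It also
extends the bound \eqref{eq:V} to $\pi$, by truncation of $V$. As $r'>1$, letting $M\to\infty$ gives
$\pi_l(\varphi)\to\pi(\varphi)$. Since $\pi_l(|\varphi_l-\varphi|)\leq C\Delta_l^\beta$, we obtain
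$\sum_l\bbE[\xi_l]=\pi(\varphi)$. Next, as $\eta<pb/(p-1)$,
\[
\bbE\big[|\widehat{\pi(\varphi)}_S|^p\big]=\sum_l\frac{\bbE[|\xi_l|^p]}{\bbP_L(l)^{p-1}}
\leq C\sum_l\Delta_l^{pb-\eta(p-1)}<\infty.
\]
Since $\overline{\bbP}_L(l)=\Delta_l^\eta$, Minkowski's inequality gives
\[
\bbE\big[|\widehat{\pi(\varphi)}_I|^p\big]^{1/p}\leq C\sum_l\Delta_l^{b-\eta(p-1)/p}<\infty.
\]
Finally $\sum_l\bbE[|\xi_l|]<\infty$, so by Fubini's theorem both estimators have mean
$\sum_l\bbE[\xi_l]=\pi(\varphi)$.

For part 3, the supremum of $pb/(p-1)$ over admissible $b$ is $\omega_p^\star$. So $b$ and $\eta$ can
be chosen with $\omega<\eta<pb/(p-1)$. Each step is accompanied by a bounded number of evaluations on
levels $l$ and $l-1$, and whether a step is made is determined by the past. By (B4) and part 1,
$\xi_l$ has expected cost at most $C\Delta_l^{-\omega}$. Both estimators therefore have expected cost
at most $C\sum_l\Delta_l^{\eta-\omega}<\infty$.
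\end{proof}

\begin{lem}\label{lem:swap}
Assume (B2) and (B3), let $0<b\leq\beta$, and let $r'\in(1,r)$ and $u>1$ satisfy
$1/u=b/(\beta q)+1/r'$. Then for $l\geq1$,
\[
\Pi_l(f_l)=\pi_l(\varphi_l)-\pi_{l-1}(\varphi_{l-1}),\qquad\|f_l\|_{u,\Pi_l}\leq C\Delta_l^b.
\]
\end{lem}

\begin{proof}
Let $P$ be the density of $\Pi_l$ with respect to $\mu\otimes\mu$, and let a superscript $T$ denote
exchange of the two arguments. Then $s_l=(P-P^T)/(P+P^T)$, so
\[
f_l^T=f_l,\qquad(P+P^T)f_l=Ph_l+P^Th_l^T.
\]
All terms are integrable by (B3). Integrating gives $2\Pi_l(f_l)=2\Pi_l(h_l)$, which is the first
claim.

The densities of $\pi_l$ and $\pi_{l-1}$ with respect to $\bar\pi_l$ are $1+\delta_l$ and
$1-\delta_l$. Hence, $\Pi_l$-almost everywhere,
\[
s_l(x,x')=\frac{\delta_l(x)-\delta_l(x')}{1-\delta_l(x)\delta_l(x')}.
\]
It follows that $|s_l(x,x')|\leq2\{|\delta_l(x)|+|\delta_l(x')|\}$. Indeed, if the sum in braces is at
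least $1/2$ we use $|s_l|\leq1$, and otherwise the denominator is at least $15/16$. Both marginals of
$\Pi_l$ are at most $2\bar\pi_l$, so (B2) gives $\|s_l\|_{q,\Pi_l}\leq C\Delta_l^\beta$. Put
$q'=\beta q/b\geq q$. As $|s_l|\leq1$,
\[
\Pi_l(|s_l|^{q'})\leq\Pi_l(|s_l|^q)\leq C\Delta_l^{\beta q}=C\Delta_l^{bq'}.
\]
Now $f_l=\frac12(h_l+h_l^T)+\frac12s_l(h_l-h_l^T)$, and $(h_l+h_l^T)(x,x')$ is the sum of the values
of $\varphi_l-\varphi_{l-1}$ at $x$ and at $x'$. By (B3),
\[
|f_l(x,x')|\leq C\{\Delta_l^\beta+|s_l(x,x')|\}\{V(x)+V(x')\}.
\]
H\"older's inequality with $1/u=1/q'+1/r'$ and \eqref{eq:V} complete the proof.
\end{proof}

\begin{prop}\label{prop:single}
Let $p>1$, and let $u,\kappa'\in(p,\infty)$ satisfy $p/u+(p-1)/(\kappa'-1)<1$. Take $\alpha,\lambda$
as in \eqref{eq:tuning}. Suppose that a lagged pair for $\Pi$ satisfies
$\bbP(\tau>n)\leq C_0n^{-\kappa'}$ for $n\geq1$, and that $\|f\|_{u,\Pi}\leq C_0\varepsilon$. Then
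\[
\bbE[\xi(f,\varepsilon)]=\Pi(f),\qquad\bbE[|\xi(f,\varepsilon)|^p]\leq C\varepsilon^p,
\]
and the expected number of steps is at most $C$. Here $C$ depends only on
$C_0,p,u,\kappa'$ and $\lambda$.
\end{prop}

\begin{proof}
We have $|g_j|\leq2^j\varepsilon$. For $j\geq1$, Markov's inequality gives
$\Pi(g_j\neq0)\leq\Pi(|f|>2^{j-1}\varepsilon)\leq C2^{-ju}$, and the bound
$\Pi(g_0\neq0)\leq1$ covers $j=0$. Also $k_j^{1-\kappa'}\leq2^{-ju}$. By Lemma \ref{lem:bounded},
$\bbE[|\zeta(g_j,k_j)|^p]\leq C\varepsilon^p2^{j(p-u)}$. Therefore
\[
\bbE[|\xi(f,\varepsilon)|^p]=\sum_j\frac{\bbE[|\zeta(g_j,k_j)|^p]}{\bbP_J(j)^{p-1}}
\leq C\varepsilon^p\sum_j2^{j\{p-u+\lambda(p-1)\}}\leq C\varepsilon^p.
\]
In particular $\xi(f,\varepsilon)$ is integrable. Its mean is
$\sum_j\Pi(g_j)=\lim_j\Pi([f]_{2^j\varepsilon})=\Pi(f)$. The expected number of steps is at most
$C\sum_j\bbP_J(j)k_j\leq C\sum_j2^{(\alpha-\lambda)j}<\infty$.
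\end{proof}

\begin{lem}\label{lem:bounded}
Let $\kappa'>p>1$, and let a lagged pair for $\Pi$ satisfy $\bbP(\tau>n)\leq C_0n^{-\kappa'}$ for
$n\geq1$. If $|g|\leq M$ and $k\geq1$, then
\[
\bbE[\zeta(g,k)]=\Pi(g),\qquad\bbE[|\zeta(g,k)|^p]\leq CM^p\{\Pi(g\neq0)+k^{1-\kappa'}\},
\]
and the expected number of steps is at most $Ck$. Here $C$ depends only on $C_0,p$ and $\kappa'$.
\end{lem}

\begin{proof}
Let $N=(\tau-k-1)\vee0$, so that $\{N\geq i\}=\{\tau>k+i\}$ for $i\geq1$. Then
\begin{equation}\label{eq:N}
\bbE[N]=\sum_{n>k}\bbP(\tau>n)\leq Ck^{1-\kappa'},\qquad
\bbE[N^p]\leq p\sum_{i\geq1}i^{p-1}\bbP(\tau>k+i)\leq Ck^{p-\kappa'}.
\end{equation}
The sum $B(g)=\sum_{n>k}\{g(X_n)-g(W_n)\}$ has at most $N$ nonzero terms, each bounded by $2M$. By
Fubini's theorem and the definition of a lagged pair,
\begin{equation}\label{eq:tele}
\bbE[B(g)]=\sum_{n>k}\{\bbE[g(X_n)]-\bbE[g(X_{n-1})]\}=\Pi(g)-\bbE[g(X_k)].
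\end{equation}
This proves unbiasedness. Applying \eqref{eq:tele} to the indicator of $\{g\neq0\}$ gives
\[
\bbE[|g(X_k)|^p]\leq M^p\,\bbP(g(X_k)\neq0)\leq M^p\{\Pi(g\neq0)+\bbE[N]\}.
\]
The second term of \eqref{eq:zeta} is at most $2Mk^{-1}\sum_{i=1}^kN^i$ in absolute value, where the
$N^i$ are independent copies of $N$. Rosenthal's inequality \cite{rosenthal} states that
$\bbE[(\sum_iY_i)^p]\leq C_p\{\sum_i\bbE[Y_i^p]+(\sum_i\bbE[Y_i])^p\}$ for independent nonnegative
$Y_i$. With \eqref{eq:N} it yields
\[
\bbE\Big[\Big(\frac1k\sum_{i=1}^kN^i\Big)^p\Big]\leq C\{k^{1-p}\bbE[N^p]+\bbE[N]^p\}
\leq Ck^{1-\kappa'}.
\]
This proves the moment bound. The expected number of steps is at most $k+1+k(1+\bbE[\tau])\leq Ck$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

We compare runs of one algorithm on problems that are hard to tell apart, as is usual for oracle
lower bounds. A Baire category argument avoids any assumption that the moments are bounded uniformly
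over the family.

Our families are indexed by $\Sigma=\prod_{j\geq1}\{0,1,\dots,N_j\}$, with $1\leq N_j<\infty$. Say that
$\sigma$ \emph{ends before $j$} if $\sigma_n=0$ for all $n\geq j$. For such $\sigma$ and
$1\leq i\leq N_j$, let $\sigma^{j,i}$ be obtained by setting coordinate $j$ equal to $i$. We consider
the following properties, for positive numbers $d_j$ and $v_j$.
\begin{itemize}
\item[(i)] The answer to a call at level $l$ depends on $\sigma$ only through
$\sigma_1,\dots,\sigma_l$.
\item[(ii)] If $\sigma$ ends before $j$, then for any fixed call the probability over $U$ that
$\sigma$ and $\sigma^{j,i}$ give different answers, averaged over $i\in\{1,\dots,N_j\}$, is at most
$d_j$.
\item[(iii)] If $\sigma$ ends before $j$, then
$|\pi^{\sigma^{j,i}}(\varphi)-\pi^\sigma(\varphi)|\geq v_j$ for all $i$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Suppose that an algorithm is unbiased, with finite $p$th moment and finite expected cost, on every
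member of a family with (i)--(iii). By Lemma \ref{lem:baire},
\begin{equation}\label{eq:nec}
\Delta_j^{-\omega}\,v_j^{p/(p-1)}/d_j\to0.
\end{equation}
Since $\omega\geq\omega_p^\star$, either $\omega\geq p\beta/(p-1)$ or
$\omega\geq\beta q\chi_p/(p-1)$. In each case we give a family that contradicts \eqref{eq:nec}. The
measure $\mu$ is counting measure, and (B4) holds by the definition of a call.

\medskip\noindent\emph{Case 1: $\omega\geq p\beta/(p-1)$.} Let $\sX=\{0,1\}$,
$\varphi=\bbI_{\{1\}}$, $N_j=1$, $\nu_l(\{0\})=1$ and
\[
\gamma_l^\sigma(0)=1,\qquad\gamma_l^\sigma(1)=1+\sum_{j=1}^l\sigma_j\Delta_j^\beta,\qquad
F_l^\sigma(x,U)=\bbI\{U\leq\pi_l^\sigma(\{1\})\},
\]
with $U$ uniform on $[0,1]$. Then $\tau_l=1$, $|\delta_l|\leq\Delta_l^\beta$ and $\varphi$ is
bounded, so (B1)--(B3) hold. Properties (i)--(iii) hold with $d_j=1$ and $v_j=c\Delta_j^\beta$,
because $\gamma_l^\sigma(1)$ stays in a fixed bounded interval. The left side of \eqref{eq:nec} is
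$c\Delta_j^{p\beta/(p-1)-\omega}$, which does not tend to zero.

\medskip\noindent\emph{Case 2: $\omega\geq\beta q\chi_p/(p-1)$.} Here level $j$ may add a hidden state
of mass $m_j$, where $\varphi$ equals $M_j$ and where the chain stays for a mean time $T_j$. Put
\[
m_j=c_0\Delta_j^{\beta q},\quad M_j=\Delta_j^{-\beta q/r},\quad T_j=\Delta_j^{-\beta q/(\kappa-1)},
\quad e_j=m_j/T_j,\quad N_j=\lceil1/e_j\rceil,
\]
with $c_0>0$ such that $\sum_{j\geq1}m_j\leq1/2$. Let
$\sX=\{o\}\cup\{(j,i):j\geq1,\ 1\leq i\leq N_j\}$, with $\varphi(o)=0$ and $\varphi(j,i)=M_j$. Set
$\gamma_l^\sigma(o)=1$, set $\gamma_l^\sigma(j,\sigma_j)=m_j$ whenever $j\leq l$ and $\sigma_j\neq0$,
and set $\gamma_l^\sigma=0$ elsewhere. Thus $1\leq Z_l\leq3/2$, and $\pi^\sigma$ is proportional to
the increasing limit of $\gamma_l^\sigma$.

The noise is $U=(I,Y)$ with independent components. Here $Y$ is uniform on $[0,1]$,
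$\bbP(I=j)=e_j$ for $j\geq1$, and $I=0$ otherwise. Define
\[
F_l^\sigma(o,U)=\begin{cases}(I,\sigma_I)&\text{if }1\leq I\leq l,\ \sigma_I\neq0,\\
o&\text{otherwise,}\end{cases}
\qquad
F_l^\sigma((j,i),U)=\begin{cases}(j,i)&\text{if }Y>1/T_j,\\ o&\text{otherwise,}\end{cases}
\]
and let $\nu_l(\{o\})=1$. Since $e_j=m_j/T_j$, the kernel is reversible with respect to
$\pi_l^\sigma$. It is irreducible and aperiodic on the finite support of $\pi_l^\sigma$. Lemma
\ref{lem:tail} gives (B1).

For (B2), $\delta_l=0$ if $\sigma_l=0$. Otherwise $\delta_l=1$ at the new state, whose
$\bar\pi_l$-mass is at most $m_l$, and $|\delta_l|=m_l/(Z_l+Z_{l-1})\leq m_l$ on the rest of the
support. So $\bar\pi_l(|\delta_l|^q)\leq2m_l\leq C\Delta_l^{\beta q}$. For (B3) take
$V=1\vee\varphi$. If $r=\infty$ then $V=1$. If $r<\infty$ then, for $t\geq1$,
\[
\pi_l^\sigma(V>t)\leq\sum_{j:M_j>t}m_j=c_0\sum_{j:M_j>t}M_j^{-r}\leq Ct^{-r}.
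\]

Property (i) is clear. The answers under $\sigma$ and $\sigma^{j,i}$ can differ only if $I=j$ or if
one of the submitted points is $(j,i)$. As $e_j+4/N_j\leq5e_j$, (ii) holds with $d_j=5e_j$. For (iii),
let $\sigma$ end before $j$ and let $Z$ be its normalizing constant. We have
$\pi^\sigma(\{o\})\geq2/3$ and $M_n\leq M_j$ for $n<j$, so $\pi^\sigma(\varphi)\leq M_j/3$. Hence
\[
\pi^{\sigma^{j,i}}(\varphi)-\pi^\sigma(\varphi)=\frac{m_j\{M_j-\pi^\sigma(\varphi)\}}{Z+m_j}
\geq\frac49\,m_jM_j=:v_j.
\]
The left side of \eqref{eq:nec} is now
\[
c\,\Delta_j^{-\omega}\,m_j^{1/(p-1)}M_j^{p/(p-1)}T_j=c\,\Delta_j^{\beta q\chi_p/(p-1)-\omega},
\]
which does not tend to zero.
\end{proof}

\begin{lem}\label{lem:baire}
Let a family satisfy (i)--(iii). If an algorithm is unbiased, with finite $p$th moment and finite
expected cost, for every $\sigma\in\Sigma$, then \eqref{eq:nec} holds.
\end{lem}

\begin{proof}
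Construct the runs for all $\sigma$ from the same internal randomness $R$ and the same noise
variables $U_1,U_2,\dots$, with $U_t$ used for call $t$. Let $\widehat\pi^\sigma$ be the output and put
$\mathcal{M}(\sigma)=\bbE[|\widehat\pi^\sigma|^p]$.

Suppose that $\sigma^{(n)}\to\sigma$ in the product topology. Almost surely the run for $\sigma$ makes
finitely many calls, so by (i) it coincides with the run for $\sigma^{(n)}$ for all large $n$. By
Fatou's lemma, $\mathcal{M}$ is lower semicontinuous. The closed sets $\{\mathcal{M}\leq A\}$,
$A\in\mathbb{N}$, cover the compact metrizable space $\Sigma$. By Baire's theorem, one of them contains
a cylinder obtained by fixing the first $j_0$ coordinates. Fix this $A$, and let $\sigma$ be the point
of the cylinder whose later coordinates are all zero.

Let $j>j_0$. Then $\sigma$ ends before $j$ and every $\sigma^{j,i}$ lies in the cylinder. Let $E_i$ be
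the event that some call in the run for $\sigma$ would be answered differently under $\sigma^{j,i}$.
Outside $E_i$ the two runs coincide. By (iii), unbiasedness and H\"older's inequality,
\begin{equation}\label{eq:gap}
v_j\leq\bbE\big[|\widehat\pi^{\sigma^{j,i}}-\widehat\pi^\sigma|\,\bbI_{E_i}\big]
\leq2A^{1/p}\,\bbP(E_i)^{(p-1)/p}.
\end{equation}
Let $Q_j$ be the number of calls at levels $j$ or above in the run for $\sigma$. By (i), only these
calls can be answered differently. Whether call $t$ is made, and what it submits, is determined by
$(R,U_1,\dots,U_{t-1})$, which is independent of $U_t$. So (ii) and a union bound over $t$ give
$N_j^{-1}\sum_i\bbP(E_i)\leq d_j\bbE[Q_j]$. With \eqref{eq:gap} this yields
\[
\Delta_j^{-\omega}\,v_j^{p/(p-1)}/d_j\leq C\,\bbE[\Delta_j^{-\omega}Q_j].
\]
The variable $\Delta_j^{-\omega}Q_j$ is at most the total cost of the run, which is integrable, and it
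is almost surely zero for large $j$. Dominated convergence gives \eqref{eq:nec}.
\end{proof}

\begin{lem}\label{lem:tail}
The family in Case 2 satisfies (B1), uniformly in $\sigma$.
\end{lem}

\begin{proof}
Write $W_0=o$ and $X_0=F_l^\sigma(o,U_0)$, and let both chains use $U_n=(I_n,Y_n)$ at time $n\geq1$.
For $0\leq s\leq t$, let $E(s,t)$ be the event that $I_s=j$ for some $j\geq1$ and that
$Y_{s+1},\dots,Y_t$ all exceed $1/T_j$. It depends only on $U_s,\dots,U_t$. Its probability is
$a(t-s+1)$, where
\[
a(n)=\sum_{j\geq1}e_j(1-1/T_j)^{n-1},\qquad\sum_{n\geq1}a(n)=\sum_{j\geq1}m_j\leq\frac12.
\]
If either chain is away from $o$ at time $t$, then $E(s,t)$ holds with $s$ the time at which it last
left $o$.

On $\{\tau_l>n\}$ the chains differ at each of the times $0,\dots,n$, so at each of these times one of
them is away from $o$. Apply the last observation at $t=n$, then at $t=s-1$, and continue until $s=0$.
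This partitions $\{0,\dots,n\}$ into intervals $[s,t]$ on each of which $E(s,t)$ holds. For a fixed
partition these events are independent, so
\[
\bbP(\tau_l>n)\leq\sum_{k\geq1}a^{*k}(n+1),
\]
where $a^{*k}$ is the $k$-fold convolution.

If $\kappa=\infty$ then $T_j=1$, so $a(n)=0$ for $n\geq2$ and the sum is at most $2^{-n-1}$. If
$\kappa<\infty$ then $e_j=c_0T_j^{-\kappa}$ and $(T_j)$ is an increasing geometric sequence. Hence
\[
a(n)\leq c_0\,n^{-\kappa}\sum_{j\geq1}(n/T_j)^\kappa\exp(1-n/T_j)\leq Cn^{-\kappa}.
\]
Among $k$ lengths with sum $n+1$, one is at least $(n+1)/k$. Therefore
$a^{*k}(n+1)\leq k\,2^{1-k}\,C\{(n+1)/k\}^{-\kappa}$, and summing over $k$ gives
$\bbP(\tau_l>n)\leq Cn^{-\kappa}$.
\end{proof}

\subsection{The Four-Chain Estimator}

\begin{proof}[Proof of Proposition \ref{prop:old}]
For part 1, unbiasedness follows from \eqref{eq:tele} on each level. We use (A5) only through the
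first statement of \cite[Lemma A.3]{hjlt}: for some $\epsilon>0$, outside an event of probability at
most $C(n+1)\Delta_l^{\beta_2(2+\epsilon)}$, the four states at time $n$ are within
$C\Delta_l^{\beta_2}$ of each other. Put
\[
D_n=|\varphi(X_{n,l})-\varphi(X_{n,l-1})|+|\varphi(W_{n,l})-\varphi(W_{n,l-1})|.
\]
As $\varphi$ is bounded and Lipschitz,
$\bbE[D_n^{2+\epsilon}]\leq C(n+1)\Delta_l^{\beta_2(2+\epsilon)}$. Since the chains on each level agree
after meeting, $|\widetilde\xi_l|\leq D_k+\sum_{n>k}D_n\bbI\{\tau_l\vee\tau_{l-1}>n\}$. The
inequalities of Minkowski and H\"older, with (A2), give
\[
\bbE[\widetilde\xi_l^2]^{1/2}\leq C\Delta_l^{\beta_2}
\Big\{1+\sum_{n>k}(n+1)^{1/2}\rho^{n\epsilon/(4+2\epsilon)}\Big\}\leq C\Delta_l^{\beta_2}.
\]

For part 2, $(m_l-k_l+1)\widetilde\xi_l$ is an integer. Hence
\[
\bbE[\widetilde\xi_l^2]\geq\frac{\bbE[|\widetilde\xi_l|]}{m_l+1}\geq\frac{c\Delta_l^\beta}{m_l+1}.
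\]
The expected cost $\mathcal{C}_l$ of $\widetilde\xi_l$ is at least $c(m_l+1)\Delta_l^{-\omega}$. By
the Cauchy--Schwarz inequality,
\[
\Big(\sum_{l\geq1}\frac{\bbE[\widetilde\xi_l^2]}{\bbP_L(l)}\Big)
\Big(\sum_{l\geq1}\bbP_L(l)\,\mathcal{C}_l\Big)
\geq c\Big(\sum_{l\geq1}\Delta_l^{(\beta-\omega)/2}\Big)^2=\infty.
\]
The two factors on the left are lower bounds for the second moment and the expected cost.
\end{proof}

\end{document}
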